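# Maximum Likelihood Degree versus Volume for Reflexive Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the maximum likelihood (ML) degree of a reflexive polytope can fall below the degree of its toric variety. For the $d$-cube with the standard scaling, the ratio of degree to ML degree is $d!$. We prove that this is the largest ratio among $d$-dimensional reflexive polytopes that are centrally symmetric or terminal, even if all scalings by odd integers are allowed, and that among them only the cube attains it. The same bound holds for all $d$-dimensional lattice polytopes inside $[-1,1]^d$. It fails for general reflexive polytopes: with the standard scaling we exceed $d!$ in every dimension $d\ge 51$, by a factor that grows exponentially in $d$. Finally, we give reflexive polytopes of ML degree $d+1$, and centrally symmetric ones of ML degree $2d$.

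## 1 Introduction

A lattice polytope determines both a *toric variety* and a *log-linear model*, whose states are the lattice points. The algebraic difficulty of fitting this model to data is measured by the *maximum likelihood degree* [8]. It depends on a *scaling*, which assigns a weight to each state. For a generic scaling it equals the degree of the toric variety, and the principal $A$-determinant detects when it is smaller [1]. That criterion does not say how large the drop is.

*Reflexive polytopes*, which come from mirror symmetry [6], were examined from this point of view by Améndola and Oldekop [2]. They worked mainly with the *standard scaling*, in which all weights are one. Among the 4319 reflexive polyhedra they found the largest drop at the cube. They also showed that $C_d=[-1,1]^d$ has degree $d!\,2^d$ and ML degree $2^d$, and that rescaling it by products of the weights $(1,2,1)$ lowers the ML degree to one. We ask whether any reflexive polytope improves on the factor $d!$ without such a rescaling.

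Among earlier lower bounds, the closest is the theorem of Améndola, Oldekop and Wiesmann [3] that the ML degree of a polytope is at least that of each face. Small ML degrees have also been studied in particular families, such as products of two simplices [9], second hypersimplices [20] and certain three-dimensional polytopes [11]. These results do not compare the ML degree with the volume.

We show that the ratio of degree to ML degree is at most $d!$ whenever the weights are odd integers and the polytope satisfies a parity condition. This condition holds for lattice polytopes inside $C_d$, for centrally symmetric reflexive polytopes, and for terminal reflexive polytopes. Among reflexive polytopes that satisfy it, only the cube attains the bound. Without it, the bound fails by an exponential factor. In fact, reflexive polytopes realize the same exponential rate as arbitrary lattice polytopes. We prove that this rate is at least $2/\sqrt3$, and leave open whether it is finite.

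The proof of the bound uses several known ideas. For nondegenerate hypersurfaces, lattice points give logarithmic forms [5]. Twisting by general characters to study singular divisors is familiar from abelian varieties [12]. Our hypersurfaces can be very degenerate, and we control their singularities in characteristic two, using ideas of Fedder [13], Hara and Watanabe [16], and Zhu [22]. Singularities of polynomials with exponents in $\{0,1\}^d$ were studied in [4].

Section 2 fixes notation and collects the results we cite. Section 3 proves the lower bound, and Section 4 treats equality. In Section 5 we construct reflexive polytopes that violate the bound. Section 6 gives families whose ML degree is linear in the dimension.

## 2 Log-Linear Models and Euler Characteristics

Let $P\subseteq\mathbb R^d$ be a $d$-dimensional lattice polytope, $d\ge1$, and let $T=(\mathbb C^*)^d$. A scaling $c$ assigns a number $c_a\in\mathbb C^*$ to each $a\in P\cap\mathbb Z^d$. We call $c$ *odd* if every $c_a$ is an odd integer. Put
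$$f=\sum_{a\in P\cap\mathbb Z^d}c_a\theta^a,\qquad Z=\{f=0\}\subseteq T,\qquad U=T\setminus Z.$$

**Definition 2.1.** The *ML degree* $\operatorname{mldeg}(P,c)$ is the number of solutions $\theta\in U$ of the score equations $\theta_i\partial_if/f=b_i$, $1\le i\le d$, for generic $b$. For the standard scaling we write $\operatorname{mldeg}(P)$. The *degree* is $\deg(P)=d!\operatorname{vol}(P)$.

We count solutions in the parameters $\theta$. If the lattice points of $P$ affinely generate a sublattice of index $e$, then the ML degree and the degree of the embedded toric variety are these numbers divided by $e$. Their ratio is unaffected, and $e=1$ in all our explicit examples.

**Theorem 2.2** [17]**.** *We have $\operatorname{mldeg}(P,c)=(-1)^d\chi(U)$.*

Let $\pi_N:T\to T$ be the covering $\theta=(y_1^N,\dots,y_d^N)$. For $w\in\frac1N\mathbb Z^d$, let $L_w$ be the rank one summand of $\pi_{N*}\mathbb C$ on which a deck transformation $y\mapsto\zeta y$ acts by $\zeta^{Nw}$. We say that a statement holds for *general* $w\in\mathbb Q^d$ if it holds whenever $e^{2\pi iw}$ avoids some proper Zariski closed subset of $T$. Such $w$ are dense in $\mathbb R^d$.

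**Theorem 2.3** [14, 18]**.** *Let $\mathcal K$ be a perverse sheaf on $T$ with complex coefficients.*

1. *For general $w$, the group $H^i(T,\mathcal K\otimes L_w)$ vanishes for $i\neq0$, and has dimension $\chi(T,\mathcal K)$ for $i=0$.*
2. *If $\mathcal K$ is simple and $\chi(T,\mathcal K)=0$, then its support is stable under a subtorus of positive dimension.*

The inclusion $j:U\to T$ is affine, so $Rj_*\mathbb C_U[d]$ is perverse. Hence
$$\dim H^d(U,L_w)=\operatorname{mldeg}(P,c)\quad\text{for general }w.\tag{1}$$

Next, let $Y$ be an effective divisor on a smooth variety $X$, given by $G=0$ in local coordinates $z_1,\dots,z_d$. The pair $(X,Y)$ is *log canonical* if, in every chart, the form $dz_1\wedge\dots\wedge dz_d/G$ has at most a simple pole along every prime divisor of every normal variety mapping birationally to the chart. Write $J_n(Y)$ for the scheme of $n$-jets of $Y$.

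**Theorem 2.4** ([19] over $\mathbb C$; [22, Theorem B] in general)**.** *Let $X$ be smooth of dimension $d$ over a perfect field. Then $(X,Y)$ is log canonical if and only if $\dim J_n(Y)\le(n+1)(d-1)$ for all $n\geq0$.*

Finally, a regular $d$-form on a smooth $d$-dimensional complex variety $V$ is *logarithmic* if it has at most simple poles on a normal crossing compactification. This property does not depend on the compactification and is preserved by finite étale pullback. By [10], logarithmic $d$-forms inject into $H^d(V,\mathbb C)$, and their image is the step $F^d$ of the Hodge filtration.

## 3 Parity-Isolated Polytopes

**Definition 3.1.** A lattice polytope is *parity-isolated* if every nonempty face $\Gamma$, including the polytope itself, contains a lattice point that is congruent modulo $2\mathbb Z^d$ to no other lattice point of $\Gamma$.

Recall that a lattice polytope is *reflexive* if it is cut out by inequalities $\ell\le1$, where the $\ell$ are integral linear forms. The origin is then its only interior lattice point. A reflexive polytope is *terminal* if all its other lattice points are vertices.

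**Lemma 3.2.** *A lattice polytope $P$ is parity-isolated in each of the following cases:*

1. *$P\subseteq[-1,1]^d$;*
2. *$P$ is reflexive and centrally symmetric;*
3. *$P$ is reflexive and terminal.*

*Proof.* In the first two cases there are linearly independent integral linear forms $\ell_1,\dots,\ell_d$ with $|\ell_i|\le1$ on $P$, namely coordinates or facet normals. Choose a lattice point $a\in\Gamma$ at which as many $\ell_i$ as possible vanish. Suppose that $b\in\Gamma$ is a different lattice point congruent to $a$. Then $\ell_i(b)=\pm\ell_i(a)$ for all $i$, and $\ell_i(b)=-\ell_i(a)\ne0$ for some $i$. So more of the forms vanish at the lattice point $(a+b)/2\in\Gamma$, a contradiction.

In the third case, two congruent lattice points in a proper face would have as their midpoint a boundary lattice point that is not a vertex. For $\Gamma=P$, take the origin: if $b\in P\cap2\mathbb Z^d$, then $b/2$ is an interior lattice point, so $b=0$. ∎

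The lemma covers the cubes, the cross polytopes and both families of graph polytopes in [2]. Our main lower bound is the following.

**Theorem 3.3.** *Let $P$ be parity-isolated and let $c$ be odd. Then for every $w\in\mathbb R^d$,*
$$\operatorname{mldeg}(P,c)\ \ge\ \nu(w):=\#\big(\operatorname{int}(P)\cap(w+\mathbb Z^d)\big).$$
*In particular, $\operatorname{mldeg}(P,c)\ge\operatorname{vol}(P)=\deg(P)/d!$.*

We first control the singularities of $Z$, including those at infinity. Choose a smooth projective fan refining the normal fan of $P$, and let $X$ be its toric scheme over $\mathbb Z$. A maximal cone with generators $n_1,\dots,n_d$ gives a chart $\mathbb A^d$ with coordinates $z_1,\dots,z_d$. It also gives a vertex $a_0$ of $P$ at which all $n_i$ are minimal. Set
$$\alpha(a)=\big(1+\langle n_i,a-a_0\rangle\big)_{i=1}^d,\qquad G=\sum_a c_az^{\alpha(a)}=z_1\cdots z_d\,\theta^{-a_0}f.$$
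The equations $G=0$ glue to a divisor $Y\subseteq X$. Over $\mathbb C$, its support is the union of $Z$ and the toric boundary.

**Proposition 3.4.** *If $P$ is parity-isolated and $c$ is odd, then $(X_{\mathbb C},Y_{\mathbb C})$ is log canonical.*

*Proof.* We begin over $\Bbbk=\overline{\mathbb F}_2$, where all $c_a$ become $1$. In a chart,
$$G=\sum_{\varepsilon\in\{0,1\}^d}z^\varepsilon G_\varepsilon^2,\qquad G_\varepsilon=\sum_{\alpha(b)\equiv\varepsilon\ (\mathrm{mod}\ 2)}z^{(\alpha(b)-\varepsilon)/2}.$$

*The $G_\varepsilon$ have no common zero.* Let $p\in\Bbbk^d$ and $I=\{i:p_i=0\}$. Let $\Gamma$ be the face on which all $n_i$ with $i\in I$ are minimal. Choose $a\in\Gamma$ as in Definition 3.1, and let $\varepsilon\equiv\alpha(a)$. Then $\varepsilon_i=1$ for $i\in I$. Since the $n_i$ form a lattice basis, the terms of $G_\varepsilon$ correspond to the lattice points $b\equiv a$ of $P$. The term of $b$ is nonzero at $p$ exactly when $b\in\Gamma$. Only the term of $a$ survives, so $G_\varepsilon(p)\ne0$.

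*The pair is log canonical over $\Bbbk$.* This is a special case of [13, 16], and we include the argument. Let $t_1,\dots,t_d$ be a separating transcendence basis of the function field. Every rational function can be written uniquely as $h=\sum_\varepsilon t^\varepsilon h_\varepsilon^2$. The Cartier operator
$$\mathcal C\Big(h\,\frac{dt}{t}\Big)=h_0\,\frac{dt}{t},\qquad \frac{dt}{t}=\frac{dt_1}{t_1}\wedge\dots\wedge\frac{dt_d}{t_d},$$
does not depend on the basis.

Let $E$ be a prime divisor over the chart, and put $\lambda(\eta)=1+\operatorname{ord}_E(\eta)$ for a rational $d$-form $\eta$. Take for $t$ local coordinates at a general point of $E=\{t_1=0\}$. Then
$$\lambda\Big(h\,\frac{dt}t\Big)=\operatorname{ord}_E h=\min_\varepsilon\big(\varepsilon_1+2\operatorname{ord}_Eh_\varepsilon\big),$$
and therefore $\lambda(\mathcal C\eta)\ge\lambda(\eta)/2$.

Now take $\eta=dz/G$. Computing in the basis $z$ gives $\mathcal C(z^{\mathbf 1-\varepsilon}\eta)=G_\varepsilon\eta$. By the first step, $\operatorname{ord}_EG_\varepsilon=0$ for some $\varepsilon$. For this $\varepsilon$,
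$$\lambda(\eta)=\lambda(G_\varepsilon\eta)\ge\tfrac12\lambda(z^{\mathbf 1-\varepsilon}\eta)\ge\tfrac12\lambda(\eta).$$
Thus $\lambda(\eta)\ge0$, as required.

*The pair is log canonical over $\mathbb C$.* We follow [22]. Consider the relative jet scheme $J_n(Y/\mathbb Z)$, whose fibers are the jet schemes of the fibers of $Y$. By Chevalley's theorem, the locus where the local fiber dimension over $\mathbb Z$ is at least $\dim J_n(Y_{\mathbb C})$ is closed. Rescaling the jet parameter shows that each irreducible component of the generic fiber contains a constant jet. So this locus meets the subscheme $Y$ of constant jets over $\mathbb Q$. Since $Y$ is proper over $\mathbb Z$, it also meets the fiber over $2$. Hence
$$\dim J_n(Y_{\mathbb C})\le\dim J_n(Y_\Bbbk).$$
Theorem 2.4, applied over both fields, finishes the proof. ∎

*Proof of Theorem 3.3.* For $a\in P\cap\mathbb Z^d$, consider the form
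$$\omega_a=\frac{\theta^a}{f}\,\frac{d\theta}{\theta}=\pm z^{\alpha(a)-\mathbf 1}\,\frac{dz}{G}.$$
It is logarithmic on $U$ by Proposition 3.4.

Let $U_N=\pi_N^{-1}(U)$. For $b\in P\cap\frac1N\mathbb Z^d$, define on $U_N$ the form
$$\eta_b=\frac{y^{Nb}}{f(y_1^N,\dots,y_d^N)}\,\frac{dy}{y}.$$
The point $b$ is a rational convex combination of lattice points of $P$, so $b=(a_1+\dots+a_M)/M$ for some $a_i\in P\cap\mathbb Z^d$. Then $\eta_b^{\otimes M}$ is a constant multiple of $\bigotimes_i\pi_N^*\omega_{a_i}$. This tensor has poles of order at most $M$ on a normal crossing compactification of $U_N$. Hence $\eta_b$ is logarithmic.

The forms $\eta_b$ are linearly independent, so their cohomology classes are too. For $w\in\frac1N\mathbb Z^d$, those with $b\in w+\mathbb Z^d$ lie in the eigenspace $H^d(U,L_w)\subseteq H^d(U_N,\mathbb C)$. Thus
$$\dim\big(F^d\cap H^d(U,L_w)\big)\ge\nu(w)\quad\text{for all }w\in\mathbb Q^d.\tag{2}$$
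By (1), this gives $\operatorname{mldeg}(P,c)\ge\nu(w)$ for general $w$. A small perturbation of $w$ does not decrease $\nu(w)$, so the inequality holds for all $w\in\mathbb R^d$. Finally, $\int_{[0,1]^d}\nu(w)\,dw=\operatorname{vol}(P)$. ∎

## 4 Hypercubes

By [2, Theorem 5.3], $\operatorname{mldeg}(C_d)=2^d=\operatorname{vol}(C_d)$. So Theorem 3.3 is sharp in every dimension. It also shows that no odd scaling of $C_d$ has a smaller ML degree than the standard one. The weights $(1,2,1)$ from [2, Theorem 5.9] show that oddness cannot be dropped.

We now show that the cube is the only extremal case among parity-isolated reflexive polytopes.

**Theorem 4.1.** *Let $P$ be reflexive and parity-isolated, and let $c$ be odd. If $\operatorname{mldeg}(P,c)=\operatorname{vol}(P)$, then $P$ is unimodularly equivalent to $C_d$.*

Until the end of its proof, $P$ is parity-isolated and $c$ is odd. Let $f_1,f_2,\dots$ be the irreducible factors of $f$ in the Laurent polynomial ring. They are distinct by Proposition 3.4. Let $Z_j=\{f_j=0\}$, and let $A_j$ be the linear space parallel to the Newton polytope of $f_j$. The spaces $A_j$ together span $\mathbb R^d$.

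**Lemma 4.2.** *Suppose that $\dim A_j\ge2$ for some $j$. Then, after renumbering, there are $s<d$ and an irreducible component $S$ of $Z_1\cap\dots\cap Z_s$ with the following properties:*

1. *$S$ is not stable under any subtorus of positive dimension.*
2. *$S$ has codimension $s$, and near a general point of $S$ the divisor $Z$ has normal crossings, with branches $Z_1,\dots,Z_s$.*

*Proof.* By assumption, fewer than $d$ of the spaces $A_j$ suffice to span $\mathbb R^d$. Let $A_1,\dots,A_s$ be a minimal spanning family with $s<d$. For each $j\le s$, choose an integral vector $n_j$ that is orthogonal to all $A_i$ with $i\le s$ and $i\ne j$, but not to $A_j$. These vectors are linearly independent. Their one-parameter subgroups generate an $s$-dimensional subtorus $H$.

Fix a general $\theta\in T$. Up to a monomial factor, $f_j(\theta\,t_1^{n_1}\cdots t_s^{n_s})$ depends only on $t_j$, and it has at least two terms. Hence $Z_1\cap\dots\cap Z_s$ meets $\theta H$. Let $S$ be a component that dominates $T/H$.

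Let $H_j$ be the subtorus generated by the $n_i$ with $i\neq j$. The set $S\cdot H_j\subseteq Z_j$ has dimension at least $(d-s)+(s-1)$, so it is dense in $Z_j$. A one-parameter subgroup stabilizing $S$ therefore stabilizes each of $Z_1,\dots,Z_s$. It is then orthogonal to $A_1,\dots,A_s$, and so it is trivial. This proves the first claim.

For the second claim, blow up $S$. Log canonicity gives
$$s\le\operatorname{mult}_S(f)\le\operatorname{codim}S\le s.$$
So at a general point of $S$ there are exactly $s$ branches, and all of them are smooth. Suppose that their differentials are linearly dependent. Choose local equations $t_1,\dots,t_s$ for $S$ such that these differentials lie in the span of $dt_1,\dots,dt_{s-1}$ along $S$. On the exceptional divisor of the blowup with weights $(2,\dots,2,1)$, the volume form vanishes to order $2s-2$, while $f$ vanishes to order at least $2s$. This contradicts log canonicity. ∎

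**Proposition 4.3.** *If $\operatorname{mldeg}(P,c)=\operatorname{vol}(P)$, then every $A_j$ is a line.*

*Proof.* Write $m=\operatorname{mldeg}(P,c)$. The function $\nu$ is at most $m$ and has mean $m$. So it equals $m$ on a dense open set. Choose a general $w$ with $\nu(w)=\nu(-w)=m$. Only finitely many generality conditions on $w$ will be used.

By (1) and (2), both $H^d(U,L_w)$ and its complex conjugate $H^d(U,L_{-w})$ lie in $F^dH^d(U_N,\mathbb C)$. In any mixed Hodge structure, $F^d\cap\overline{F^d}\cap W_{2d-1}=0$. Therefore
$$H^d(U,L_w)\text{ has no weights below }2d.\tag{3}$$

Suppose that some $A_j$ is not a line, and take $S$ from Lemma 4.2. We use mixed Hodge modules [21]. For such a module $\mathcal M$ on $T$, the space $H^i(T,\mathcal M\otimes L_w)$ is an eigenspace in $H^i(T,\pi_N^*\mathcal M)$ and inherits its weights.

Let $\mathcal M=Rj_*\mathbb Q_U[d]$. Near a general point of $S$, the normal crossing description gives
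$$\operatorname{Gr}^W_{d+s}\mathcal M=\mathbb Q_S[d-s](-s).$$
Hence the intersection complex $\mathrm{IC}_S(-s)$ is a composition factor of $\mathcal M$. Applying Theorem 2.3(1) to all composition factors shows that
$$V=H^0\big(T,\mathrm{IC}_S(-s)\otimes L_w\big)$$
is a subquotient of $H^d(U,L_w)$, compatibly with weights. By Lemma 4.2(1) and Theorem 2.3, $V\ne0$.

We claim that $V$ is pure of weight $d+s$. Take a projective resolution $\widetilde S\to S$, and a normal crossing compactification of $\widetilde S$ that maps to $X_{\mathbb C}$. Every boundary divisor maps into $X_{\mathbb C}\setminus T$, so some $\theta_i$ has a zero or a pole along it. For general $w$, the local system $L_w$ therefore has nontrivial monodromy around every boundary divisor. It follows that
$$H^i_c(\widetilde S,L_w)\longrightarrow H^i(\widetilde S,L_w)$$
is an isomorphism. The source has weights at most $i$ and the target has weights at least $i$, so both are pure of weight $i$. By the decomposition theorem, $V$ is a summand of $H^{d-s}(\widetilde S,L_w)(-s)$. This proves the claim.

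Since $d+s<2d$, we have contradicted (3). ∎

*Proof of Theorem 4.1.* By Proposition 4.3, we can group the factors by direction and write
$$f=\kappa\,\theta^a\prod_{j=1}^r g_j(\theta^{v_j}).$$
Here the $v_j$ are primitive and pairwise nonparallel, and $g_j$ is a polynomial of degree $e_j\geq1$ with $g_j(0)\neq0$. Thus $P$ is a translate of the zonotope $\sum_j[0,e_jv_j]$. The reflection in its center preserves the lattice, so it fixes the unique interior lattice point. Hence $P=-P$, and $P$ has an odd number of lattice points. In particular, $f(1,\dots,1)$ is odd.

The restriction of $f$ to an edge parallel to $v_j$ equals $g_j(\theta^{v_j})$, up to a constant and a monomial. So we may assume that all $e_j+1$ coefficients of $g_j$ are odd integers. Comparing coefficients at a vertex shows that $\kappa$ is a quotient of odd integers. Then every $g_j(1)$ is odd, and every $e_j$ is even.

Assume that $v_1,\dots,v_d$ are linearly independent. For $i\le d$, the hyperplane spanned by the other $d-1$ of these vectors is parallel to a facet of $P$. Let $n_i$ be its primitive normal. Since $P=-P$ is reflexive, its width in this direction is
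$$2=\sum_{j=1}^re_j\,|\langle n_i,v_j\rangle|.$$
So $e_i=2$, $\langle n_i,v_i\rangle=\pm1$, and $\langle n_i,v_j\rangle=0$ for all $j\ne i$. It follows that $r=d$, that the $v_i$ form a lattice basis, and that $P=\sum_i[-v_i,v_i]$. ∎

**Corollary 4.4.** *Let $P$ be a centrally symmetric or terminal reflexive polytope of dimension $d$. Then $\deg(P)/\operatorname{mldeg}(P)\le d!$, with equality if and only if $P$ is unimodularly equivalent to $C_d$.*

## 5 Constructing Reflexive Polytopes with Large Drops

The volume bound already fails for a polygon in a $3\times2$ box. Let
$$Q_0=\operatorname{conv}\{(-1,0),\,(0,\pm1),\,(1,\pm1),\,(2,0)\}.$$

**Proposition 5.1.** *We have $\operatorname{vol}(Q_0)=4$ and $\operatorname{mldeg}(Q_0)=3$.*

*Proof.* The hexagon consists of two trapezoids of area $2$. Its eight lattice points give
$$f=(1+x)(x+x^{-1}+y+y^{-1})=x^{-1}(1+x)(1+xy)(1+x/y).$$
So $Z$ consists of three copies of $\mathbb C^*$. All three pass through $(-1,1)$, and the only other intersection is a double point at $(1,-1)$. Hence $\chi(Z)=-3$ and $\chi(U)=3$. ∎

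The hexagon is not reflexive. We will realize its powers as faces of reflexive polytopes while losing only a polynomial factor. The following lemma computes the Euler characteristics that arise.

Let $W$ be a $k$-dimensional variety and let $h:W\to\mathbb C^*$ be a morphism. By constructibility, there are an integer $\rho$ and a finitely supported function $\mu$ on $\mathbb C^*$ with
$$(-1)^k\chi(h^{-1}(\tau))=\mu(\tau)-\rho.$$
Define $h_N:W^N\to\mathbb C^*$ by $h_N(x_1,\dots,x_N)=\prod_jh(x_j)$. Write $*$ for convolution on the group $\mathbb C^*$.

**Lemma 5.2.** *With $m=(-1)^k\chi(W)$, we have*
$$(-1)^{kN}\chi(h_N^{-1}(\tau))=\mu^{*N}(\tau)-N\rho\,m^{N-1}.$$

*Proof.* We integrate with respect to the Euler characteristic. By Fubini's theorem, the left side is the $N$-fold convolution of $\mu-\rho\cdot\mathbf 1$. Since $\chi(\mathbb C^*)=0$, we have $\sum_\tau\mu(\tau)=m$ and $\mathbf 1*\mathbf 1=0$. Also $\mu*\mathbf 1=m\cdot\mathbf 1$. Expanding the convolution gives the formula. ∎

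**Theorem 5.3.** *For $N\ge1$, the pyramid $\mathcal P_N=\operatorname{conv}\big(Q_0^N\times\{1\},\,(0,-1)\big)\subseteq\mathbb R^{2N+1}$ is reflexive, and*
$$\operatorname{vol}(\mathcal P_N)=\frac{2\cdot4^N}{2N+1},\qquad\operatorname{mldeg}(\mathcal P_N)=(5N+3)\,3^{N-1}.$$
*Consequently, for every $d\ge51$ there is a reflexive $d$-polytope $P$ with $\deg(P)/\operatorname{mldeg}(P)>d!$.*

*Proof.* In coordinates $(a_1,b_1,\dots,a_N,b_N,t)$, the pyramid is given by
$$t\le1,\qquad\pm2b_j-t\le1,\qquad-2a_j\pm2b_j-t\le1,\qquad a_j\pm b_j-t\le1.$$
So it is reflexive. Its height is $2$ and its base has volume $4^N$, which gives the volume formula.

The slice $t=0$ is $(\frac12Q_0)^N$, and the lattice points of $\frac12Q_0$ are $(0,0)$ and $(1,0)$. Therefore
$$zf=1+Az+ABz^2,\qquad A=\prod_j(1+x_j),\quad B=\prod_j(x_j+x_j^{-1}+y_j+y_j^{-1}).$$
We count the roots $z\in\mathbb C^*$. There are none if $A=0$. If $A\ne0$, there is one when $B=0$ or $A=4B$, and there are two otherwise. The dimension is odd, so
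$$\operatorname{mldeg}(\mathcal P_N)=\chi(Z)=\chi(A\ne0)+\chi(AB\ne0)-\chi(A=4B\ne0).$$
The first term vanishes because $A$ does not involve $y_1$. The second term is $3^N$ by Proposition 5.1.

For the third term, let $W$ be the complement of the curve of $Q_0$ in $(\mathbb C^*)^2$, and put
$$h=\frac{x+x^{-1}+y+y^{-1}}{1+x}.$$
Then $\{A=4B\neq0\}=h_N^{-1}(1/4)$. The fiber $h=\tau$ is the double cover of $\mathbb C\setminus\{0,-1\}$ given by $y+y^{-1}=\tau+(\tau-1)x-x^{-1}$. It branches where the right side equals $\pm2$, that is, where
$$(\tau-1)x=1\qquad\text{or}\qquad(\tau-1)x^2+(\tau+2)x-1=0.$$
The quadratic has discriminant $\tau(\tau+8)$. So there is one branch point for $\tau=1$, there are two for $\tau=-8$, and there are three for all other $\tau\in\mathbb C^*$. The Euler characteristic of the fiber is $-2$ minus this number.

Hence $\rho=5$, and $\mu$ is supported on $\{1,-8\}$. Since $1/4$ is not a power of $-8$, Lemma 5.2 gives $\chi(h_N^{-1}(1/4))=-5N\,3^{N-1}$. This proves the formula for the ML degree.

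It follows that
$$\frac{\operatorname{vol}(\mathcal P_N)}{\operatorname{mldeg}(\mathcal P_N)}=\frac{6\,(4/3)^N}{(2N+1)(5N+3)}.$$
This quotient exceeds $1.2$ at $N=25$ and increases from there on. In even dimension, take $\mathcal P_N\times[-1,1]$. This doubles both the volume and the ML degree [2, Corollary 5.4]. ∎

Haase and Melnikov [15] showed that every lattice polytope is a face of a reflexive one. For high powers of a given polytope, we can achieve this while keeping track of both volume and ML degree.

**Theorem 5.4.** *Let $\gamma_d$ be the maximum of $\operatorname{vol}(P)/\operatorname{mldeg}(P)$ over reflexive $d$-polytopes. Then*
$$\lim_{d\to\infty}\gamma_d^{1/d}=\sup_Q\Big(\frac{\operatorname{vol}(Q)}{\operatorname{mldeg}(Q)}\Big)^{1/\dim Q}\in\Big[\frac2{\sqrt3},\infty\Big],$$
*where $Q$ ranges over all lattice polytopes of positive dimension.*

We first solve one family of score equations, which will be used again in Section 6.

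**Lemma 5.5.** *Let $E_1,\dots,E_s$ be a partition of $\{1,\dots,K\}$, $K\geq2$, into blocks of sizes $k_j\geq1$, and let $\tau\in\mathbb C^*$. Let $V$ be the open subset of $\{x_1\cdots x_K=\tau\}$ on which $g=\prod_j\big(1+\sum_{i\in E_j}x_i\big)$ is nonzero. Then*
$$(-1)^{K-1}\chi(V)=\begin{cases}K-1&\text{if }\tau\prod_j(-k_j)^{k_j}=1,\\ K&\text{otherwise.}\end{cases}$$

*Proof.* By [17], it suffices to count the critical points of $\log g-\sum_iu_i\log x_i$ on $V$ for generic $u$. Write $u(E_j)=\sum_{i\in E_j}u_i$. With a Lagrange multiplier $\lambda$, the critical equations give
$$x_i=\frac{u_i+\lambda}{1-u(E_j)-k_j\lambda}\qquad(i\in E_j).$$
The constraint becomes
$$\prod_i(u_i+\lambda)-\tau\prod_j\big(1-u(E_j)-k_j\lambda\big)^{k_j}=0.$$
For generic $u$ the two products have no common root. So the roots correspond to the critical points, and they are simple by generic smoothness. The coefficient of $\lambda^K$ is $1-\tau\prod_j(-k_j)^{k_j}$. When it vanishes, the coefficient of $\lambda^{K-1}$ is $\sum_iu_i+\sum_j(1-u(E_j))=s\ne0$. ∎

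*Proof of Theorem 5.4.* Each $\gamma_d^{1/d}$ is at most the supremum, and the supremum is at least $2/\sqrt3$ by Proposition 5.1. It remains to bound the lower limit from below.

Fix a $k$-dimensional lattice polytope $Q\subseteq\mathbb R^k$. Let $\sigma$ be its polynomial for the standard scaling, and let $m=\operatorname{mldeg}(Q)$. Choose $r\ge2$ and an interior lattice point $q$ of $rQ$. For each facet inequality $\langle n,x\rangle\ge\beta$ of $Q$, with $n$ primitive, put $\delta=\langle n,q\rangle-r\beta>0$. Let $K\ge r$ be a proper multiple of every such $\delta$.

Let $b_1,\dots,b_{K-1}$ be a basis of $\mathbb Z^{K-1}$, and let $b_K=-b_1-\dots-b_{K-1}$. Define $\mathcal R_N$ as the convex hull of
$$(Q-q)^N\times\{b_1\},\qquad Q^N\times\{b_i\}\quad(2\le i\le r),\qquad(0,b_i)\quad(r<i\le K).$$
It has dimension $kN+K-1$.

*Reflexivity.* The barycentric coordinates on $\Delta=\operatorname{conv}(b_1,\dots,b_K)$ are $\lambda_i=(1+\ell_i)/K$. Here the $\ell_i$ are integral linear forms, all congruent modulo $K$. The fiber of $\mathcal R_N$ over a point of $\Delta$ is
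$$\big((\lambda_1+\dots+\lambda_r)Q-\lambda_1q\big)^N.$$
So $\mathcal R_N$ is cut out by the inequalities $\ell_i\ge-1$ and
$$K\langle n,x_j\rangle+\langle n,q\rangle\ell_1-\beta(\ell_1+\dots+\ell_r)\ge-\delta.$$
The left side is congruent to $\delta\ell_1$ modulo $K$, hence divisible by $\delta$. Thus $\mathcal R_N$ is reflexive.

*Volume.* The description of the fibers gives
$$\operatorname{vol}(\mathcal R_N)\ge\operatorname{vol}(Q)^N\int_\Delta\lambda_1^{kN}=\operatorname{vol}(Q)^N\,\frac{K\,(kN)!}{(kN+K-1)!}.$$

*ML degree.* The lattice points of $\Delta$ are its vertices and the origin. Over the origin, $\langle n,x_j\rangle\ge-\delta/K>-1$ for all facet normals $n$. This forces every integral $x_j$ to be zero. Put $\Sigma=\prod_j\sigma(x_j)$. Then
$$f=1+\Sigma\cdot\Big(z^{b_1}\prod_jx_j^{-q}+z^{b_2}+\dots+z^{b_r}\Big)+\sum_{i>r}z^{b_i}.$$

Project $U$ to the $x$-coordinates. Where $\Sigma=0$, at most $K-2$ nonconstant monomials in $z$ remain. The fiber is then stable under a one-dimensional subtorus, so its Euler characteristic is zero. Where $\Sigma\neq0$, the fiber is the variety of Lemma 5.5 with one block and $\tau=h_N(x)$, for $h=\sigma^rx^{-q}$ on $W=\{\sigma\ne0\}$. Lemmas 5.2 and 5.5 give
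$$\operatorname{mldeg}(\mathcal R_N)=Km^N+N\rho\,m^{N-1}-\mu^{*N}\big((-K)^{-K}\big).\tag{4}$$

The function $\mu$ does not depend on $K$. Its support generates a finitely generated group, whose rational elements involve only finitely many primes. Choose $K$ divisible by some other prime. Then the last term of (4) vanishes for all $N$, and
$$\frac{\operatorname{vol}(\mathcal R_N)}{\operatorname{mldeg}(\mathcal R_N)}\ge C\,N^{-K}\Big(\frac{\operatorname{vol}(Q)}m\Big)^N$$
with $C>0$ independent of $N$. Products with at most $k-1$ copies of $[-1,1]$ preserve this ratio and cover all large dimensions. Taking $d$-th roots finishes the proof. ∎

## 6 Reflexive Polytopes of Small ML Degree

The cube, the cross polytope and the two star graph families in [2] all have ML degree $2^d$ in dimension $d$. We now show that linear growth is possible, even with central symmetry.

**Proposition 6.1.** *For $d\ge2$, the polytope*
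$$\operatorname{conv}\big([-1,0]^{d-1}\times\{1\},\ [0,1]^{d-1}\times\{-1\}\big)$$
*is reflexive and centrally symmetric, and its ML degree is $2d$.*

*Proof.* This is $\mathcal R_{d-1}$ for $Q=[0,1]$, $r=K=2$ and $q=1$. Here $m=1$ and $h=(1+x)^2/x$. So $\rho=2$, and $\mu$ is supported at $4$. Since $4^{d-1}\ne1/4$, formula (4) gives $2+2(d-1)$. ∎

Without symmetry we can go lower. Let $E_1,\dots,E_s$ be a partition of $\{1,\dots,d+1\}$ into blocks of sizes $k_j$, not all equal to one. Let
$$\Pi=\Big\{t\in\mathbb R_{\ge0}^{d+1}:\ \sum_{i\in E_j}t_i\le1\text{ for all }j\Big\},$$
and let $\mathcal N(k_1,\dots,k_s)$ be its image in $\mathbb R^{d+1}/\mathbb R\mathbf 1$, with lattice $\mathbb Z^{d+1}/\mathbb Z\mathbf 1$. These are Minkowski sums arising from nef partitions of projective space [7].

**Theorem 6.2.** *The $d$-polytope $\mathcal N(k_1,\dots,k_s)$ is reflexive. Its volume is $\sum_jk_j^2\big/\prod_jk_j!$, and its ML degree is $d+1$.*

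*Proof.* A class lies in the image of $\Pi$ exactly when its representative with $\min_it_i=0$ lies in $\Pi$. So the polytope is given by $\sum_{i\in E_j}t_i-k_jt_l\le1$ for all $j$ and $l$, and it is reflexive.

It is subdivided by the images of the facets $\Pi\cap\{t_l=0\}$. For $l\in E_j$, such a facet has volume $k_j/\prod_ik_i!$. Summing over $l$ gives the volume formula.

Since some $k_j\ge2$, every lattice point of $\Pi$ has a zero coordinate. So the lattice points of $\Pi$ map bijectively to those of the image. Hence $f$ is the polynomial $g$ of Lemma 5.5, with $K=d+1$ and $\tau=1$. As $\prod_jk_j^{k_j}>1$, the ML degree is $d+1$. ∎

**Example 6.3.** For $d=2$ we obtain the two reflexive polygons of ML degree three, called $P_3$ and $P_{5\mathrm a}$ in [2]. For $d=3$, comparing degrees shows that we obtain exactly the four polyhedra of smallest ML degree in [2, Table 1].

| Block sizes | ML degree | Degree | Number in [2] |
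|---|---|---|---|
| $(4)$ | 4 | 4 | 0 |
| $(3,1)$ | 4 | 10 | 1184 |
| $(2,2)$ | 4 | 12 | 2582 |
| $(2,1,1)$ | 4 | 18 | 4101 |

In the coordinates $t_i-t_{d+1}$, every $\mathcal N(k_1,\dots,k_s)$ lies in $[-1,1]^d$, so Theorem 3.3 applies to it. The polytope $\mathcal N(2,1,\dots,1)$ has volume $(d+3)/2$. Thus the volume bound is accurate within a factor of two on a family whose ML degree is only linear.

We have not proved that $d+1$ is the minimum in general. The computations of [2] confirm it in dimensions two and three.

**Conjecture 6.4.** *With the standard scaling, every $d$-dimensional reflexive polytope has ML degree at least $d+1$.*
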